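# A SHORT PROOF OF THE REGULARITY CRITERION FOR (UN)CONSTRAINED STATIONARY POINTS OF THE IMPLICIT LAGRANGIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nonlinear complementarity problem with continuously differentiable data, Facchinei and Kanzow [*Journal of Optimization Theory and Applications, Vol. 92, pp. 99–115, 1997*] proved that a stationary point of the implicit Lagrangian (with parameter $\alpha>1$) is a solution if and only if it is regular. They proved the same for KKT-points on the nonnegative orthant. We give a short, self-contained proof of both theorems, with the same hypotheses and the same notion of regularity. It rests on one observation: the two partial derivatives of the underlying function of $(a,b)$ are multiples of $\min\{a,b\}$, with nonnegative factors that are not both zero. Both theorems then follow from a single inequality.

**Key words:** Nonlinear complementarity problems, implicit Lagrangian, natural residual, stationary points, regular points.

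**Abbreviated title:** Short Proof of the Regularity Criterion.

## 1 Introduction

Let $F:\mathbb{R}^n\to\mathbb{R}^n$ be continuously differentiable and let $I:=\{1,\dots,n\}$. The *nonlinear complementarity problem* NCP($F$) asks for a vector $x$ with

$$x_i\ge 0,\quad F_i(x)\ge 0,\quad x_iF_i(x)=0\qquad\forall i\in I.$$

Equivalently, it asks for a zero of the *natural residual*, whose components are $\min\{x_i,F_i(x)\}$.

Mangasarian and Solodov [8] associated with this problem the *implicit Lagrangian*

$$M(x):=\sum_{i\in I}\varphi(x_i,F_i(x)),$$

where, for a fixed $\alpha>1$,

$$\varphi(a,b):=ab+\frac{1}{2\alpha}\left(\max{}^2\{0,a-\alpha b\}-a^2+\max{}^2\{0,b-\alpha a\}-b^2\right).$$

They showed that $M$ is nonnegative and vanishes exactly at the solutions, and asked when its stationary points are solutions. Yamashita and Fukushima [12] and Kanzow [5] found that a positive definite Jacobian suffices, and Jiang [4] weakened this to a $P$-matrix Jacobian. Facchinei and Kanzow [1] then gave a necessary and sufficient condition, called *regularity*, both for stationary points of $M$ and for Karush-Kuhn-Tucker (KKT) points of $M$ on the nonnegative orthant. Related results appear in Solodov [11] for other bound constrained reformulations, in Kanzow and Fukushima [6] for box constrained variational inequalities, and in the book by Facchinei and Pang [2].

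The proof in [1] treats the two settings separately. Together the two arguments use seven lemmas, two of which are quoted from [5, 8]. In this paper we replace all seven by one elementary lemma, and we run a single argument for both settings. No external result is needed.

Several ingredients have earlier sources. The definition of regularity, and the idea of applying it to the vector of partial derivatives with respect to $b$, are those of [1]. Writing the gradient through two differently scaled residuals is standard for the D-gap function [6, 10, 13]. The comparison of such residuals is a scalar form of a lemma of Gafni and Bertsekas [3]. Estimates of $M$ and of its partial gradients by the natural residual occur in [7, 9]. Our contribution is to combine these ideas into the signed factorization of Lemma 2.1 and to obtain both theorems from it.

Section 2 contains this lemma. Section 3 proves the criterion under a hypothesis that covers stationary points, and Section 4 checks that it also covers KKT-points. Section 5 compares the argument with the original one.

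As for notation, $F'(x)$ is the Jacobian of $F$ at $x$, and $\varphi_a,\varphi_b$ are the partial derivatives of $\varphi$. For $J\subseteq I$, we write $y_J$ for the subvector of $y$ indexed by $J$. Vector inequalities are componentwise.

## 2 Preliminaries

The function $\varphi$ is continuously differentiable, since $u\mapsto\max^2\{0,u\}$ has derivative $2\max\{0,u\}$. The following lemma is all we need to know about its gradient.

**Lemma 2.1** *For every $(a,b)\in\mathbb{R}^2$ there are $\lambda,\mu\ge0$ with $\lambda+\mu>0$ such that*

$$\varphi_a(a,b)=\lambda\min\{a,b\},\qquad \varphi_b(a,b)=\mu\min\{a,b\}.$$

**Proof.** Set $m:=\min\{a,b\}$, $p:=\min\{\alpha a,b\}$ and $q:=\min\{a,\alpha b\}$. Differentiating and using $u-\max\{0,u-v\}=\min\{u,v\}$, we get

$$\varphi_a(a,b)=p-q/\alpha,\qquad \varphi_b(a,b)=q-p/\alpha .$$

Both $a$ and $b$ are at least $m$, and one of them equals $m$. Hence

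$$\min\{m,\alpha m\}\le p,\,q\le\max\{m,\alpha m\},$$

that is, $p=sm$ and $q=tm$ for some $s,t\in[1,\alpha]$. Take $\lambda:=s-t/\alpha$ and $\mu:=t-s/\alpha$. These numbers are nonnegative, and their sum is $(1-1/\alpha)(s+t)>0$. □

## 3 Unconstrained Stationary Points

Fix a point $x$, and define vectors $r,z\in\mathbb{R}^n$ by

$$r_i:=\min\{x_i,F_i(x)\},\qquad z_i:=\varphi_b(x_i,F_i(x)).$$

Let $\lambda_i,\mu_i$ be the numbers given by Lemma 2.1 at $(x_i,F_i(x))$. By the chain rule,

$$[\nabla M(x)]_i=\lambda_ir_i+[F'(x)^Tz]_i,\qquad z_i=\mu_ir_i. \tag{1}$$

Let $\mathcal C$, $\mathcal P$ and $\mathcal N$ be the sets of indices at which $z_i$ is zero, positive and negative, respectively.

**Definition 3.1** ([1]) *The point $x$ is* regular *if, for each nonzero $w\in\mathbb{R}^n$ satisfying*

$$w_{\mathcal C}=0,\quad w_{\mathcal P}>0,\quad w_{\mathcal N}<0, \tag{2}$$

*some $y\in\mathbb{R}^n$ satisfies*

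$$y_{\mathcal C}=0,\quad y_{\mathcal P}\ge0,\quad y_{\mathcal N}\le0 \tag{3}$$

*and $y^TF'(x)^Tw>0$.*

We now prove the main result.

**Theorem 3.2** *Let $x$ be a stationary point of $M$ or, more generally, a point with*

$$r_i[\nabla M(x)]_i\le0\qquad\forall i\in I. \tag{4}$$

*Then $x$ solves NCP($F$) if and only if $x$ is regular.*

**Proof.** If $x$ is a solution, then $r=0$, so $z=0$ by (1). No nonzero vector then satisfies (2), and $x$ is regular.

Conversely, let $x$ be regular. By (1) and (4),

$$r_i[F'(x)^Tz]_i\ \le\ -\lambda_ir_i^2\ \le\ 0\qquad\forall i\in I. \tag{5}$$

If $y$ satisfies (3), then each $y_i$ is a nonnegative multiple of $z_i$, hence of $r_i$, and so (5) gives $y^TF'(x)^Tz\le0$. Since $w=z$ satisfies (2), regularity forces $z=0$. Now (1) gives $\mu_ir_i=0$, and (5) gives $\lambda_ir_i=0$. As $\lambda_i+\mu_i>0$, we conclude that $r=0$. Thus $x$ solves NCP($F$). □

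## 4 Bound Constrained Reformulation

We turn to the problem

$$\min_{x\ge0}M(x). \tag{6}$$

Here $F$ need only be defined and continuously differentiable on an open set containing the nonnegative orthant. Section 3 still applies, because it involves $F$ only near the point $x$. A KKT-point of (6) is a vector $x$ with

$$x\ge0,\qquad\nabla M(x)\ge0,\qquad x_i[\nabla M(x)]_i=0\quad\forall i\in I.$$

**Theorem 4.1** *A KKT-point $x$ of (6) solves NCP($F$) if and only if it is regular.*

**Proof.** Since $r_i\le x_i$ and $\nabla M(x)\ge0$, we have $r_i[\nabla M(x)]_i\le x_i[\nabla M(x)]_i=0$ for all $i\in I$. This is (4), so Theorem 3.2 applies. □

## 5 Summary and Discussion

Theorems 3.2 and 4.1 contain the two main theorems of Facchinei and Kanzow, namely Theorems 3.3 and 4.3 in the preprint version of [1], whose numbering we follow. The definition of regularity is unchanged, so the sufficient conditions derived there apply as they stand.

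The saving comes from comparing each partial derivative with $\min\{a,b\}$, where the original proof compares the two derivatives with each other. This has three effects.

- The sign relation $\varphi_a\varphi_b\ge0$ and the characterization of the zeros of $\nabla\varphi$ (their Lemmas 2.3 and 2.2) are no longer needed as outside inputs. Both can be read off from our Lemma 2.1, whose proof does not divide the plane into regions.
- The separate results showing that $z=0$ characterizes solutions among stationary points and KKT-points (their Lemmas 3.1 and 4.1) reduce to a second use of inequality (5).
- The boundary analysis (their Lemmas 2.5, 2.6 and 4.2), the additional partition of $I$ and the second contradiction argument are all replaced by $r_i\le x_i$.

The proof does not even use the theorem of Mangasarian and Solodov [8] that $M$ is nonnegative and vanishes exactly at the solutions. That theorem is what identifies solutions with global minimizers, and it too follows from Lemma 2.1. Given $(a,b)$, put $m:=\min\{a,b\}$ and $h(\tau):=\varphi(a-m+\tau,\,b-m+\tau)$. The smaller of the two arguments is $\tau$, so by the lemma $h'(\tau)$ has the same sign as $\tau$, and $\nabla\varphi$ vanishes at the point corresponding to $\tau=0$. Euler's identity $2\varphi=a\varphi_a+b\varphi_b$ then gives $h(0)=0$. Hence $\varphi(a,b)=h(m)$ is zero if $m=0$ and positive otherwise.

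We know of no shorter proof of the criterion. The step-by-step comparison above is made with [1] only; the other works are credited for their ideas and have not been compared with the present proof line by line.
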